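# A Short Proof of Closed-Loop Stability for Sub-Optimal Moving Horizon Estimation of Linear Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving horizon estimation (MHE) can be run in real time by stopping a warm-started optimizer after a fixed number of iterations. Yang, Manzie, and Pu stated three small-gain conditions on this number under which the resulting feedback loop is input-to-state stable (ISS). Their setting is a detectable linear system with convex constraints, a Lipschitz controller that is ISS w.r.t. the estimation error, and a contractive optimizer that returns feasible points. Their gains also presuppose $6\eta^M<1$, where $M$ is the horizon and $\eta$ the discount factor. We give a short, self-contained proof of their theorem, with the same gains. One projection inequality bounds the estimation error, and one scalar inequality closes the loop. Neither a sensitivity theorem nor a network small-gain theorem is invoked. The proof also removes one of the three conditions and the virtual disturbance in the original conclusion. When the gain from estimation error to state is linearly bounded, it yields a single sufficient condition that applies to every $M\ge1$.

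## I. Introduction

MHE estimates the state by fitting a constrained model trajectory to recent measurements. For constrained linear systems, its stability was studied in [2]. For a discounted cost built from a quadratic incremental input/output-to-state stability ($\delta$-IOSS) Lyapunov function, [3] proved robust stability of the exact estimator when $4\eta^M<1$.

Several works allow inexact optimization. The schemes in [4], [5] inherit stability from an auxiliary observer, and [6] obtains practical stability from a stopping tolerance. In model predictive control (MPC), [7], [8] treat the plant and the optimizer as coupled dynamic systems. Yang, Manzie, and Pu [1] carried this viewpoint over to MHE in feedback control, and their Theorem 1 is the subject of this paper. More recently, [9] analyzed local stability of nonlinear MHE-MPC loops with exact optimization.

The argument in [1] starts from a sensitivity theorem for parametric programs [10]. It then proves ISS of the sub-optimality error, constructs an $M$-step Lyapunov function, proves ISS of the estimation error, and appeals to a small-gain theorem. This last step needs more than a citation. The conditions in [1] bound each cycle of gains separately, whereas the gains enter the estimates as sums. For sums, cycle conditions are in general insufficient [11], [12].

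In this paper, we prove the theorem without establishing ISS of either error subsystem. We compare the MHE solution with the true trajectory, which is always feasible. First-order optimality then shows that the estimation error contracts by $\eta^{M/2}$ per horizon, up to the disturbance and the sub-optimality error. A weighted maximum of the state and the two errors therefore satisfies one scalar contraction inequality, provided that a single gain condition holds. A few lines of arithmetic show that the conditions of [1] imply this one.

The tools are classical. The comparison with the true trajectory follows [3], and the optimality condition is that of a projection onto a convex set. Weighted maxima are standard in small-gain theory and are used for MHE in [9]. The time-halving argument that gives decay goes back to [13]. Every step is proved below.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_U^2:=x^\top Ux$. The extreme eigenvalues of $U$ are $\overline\lambda(U)$ and $\underline\lambda(U)$, and $\Lambda^U_V:=\overline\lambda(U)/\underline\lambda(V)$. For a sequence $v$, we write $\|\mathbf v_{[i,j]}\|:=\max_{i\le t\le j}\|v_t\|$. The classes $\mathcal K$, $\mathcal L$, and $\mathcal{KL}$ are the usual ones, with integer time.

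## II. Controller and MHE Formulation

The setting is that of [1].

### A. Plant and Feedback Law

The plant is

$$x_{t+1}=Ax_t+Bu_t+w^1_t,\qquad y_t=Cx_t+w^2_t. \tag{1}$$

With $w_t:=(w^1_t,w^2_t)$, its trajectories $(x_t,u_t,y_t,w_t)$ take values in $\mathcal Z:=\mathcal X\times\mathcal U\times\mathcal Y\times\mathcal W$. The input is $u_t=\pi(\hat x_t)$, where $\hat x_t\in\mathcal X$ is an estimate with error $e_t:=\hat x_t-x_t$. Let $\bar w_t:=\|\mathbf w_{[0,t]}\|$.

**Assumption 1.** The set $\mathcal Z$ is convex, and $0\in\mathcal Z$.

**Assumption 2.** There are $P,Q,R\succ0$ and $\eta\in(0,1)$ such that, for all $x$ and $w=(w^1,w^2)$,

$$\|Ax+w^1\|_P^2\le\eta\|x\|_P^2+\|w\|_Q^2+\|Cx+w^2\|_R^2. \tag{2}$$

This is the matrix inequality of [1], written as a quadratic form. Positivity of $\eta$ is implicit in [1], which uses $\eta^{-1}$ and a strongly convex cost.

**Assumption 3.** The map $\pi:\mathcal X\to\mathcal U$ is Lipschitz with constant $L_\pi$.

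**Assumption 4.** There are $\beta_1\in\mathcal{KL}$ and $\gamma_{1,3},\gamma_1^w\in\mathcal K$ such that the controlled plant stays in $\mathcal X$ and, for all $t\ge\tau\ge0$, satisfies

$$\|x_t\|\le\beta_1(\|x_\tau\|,t-\tau)+\gamma_{1,3}(\|\mathbf e_{[\tau,t]}\|)+\gamma_1^w(\|\mathbf w_{[\tau,t]}\|). \tag{3}$$

### B. The Estimation Problem

Fix $M\ge1$ and let $M_t:=\min(M,t)$. The decision vector, the data vector, and the weight at time $t$ are

$$
\begin{aligned}
z&:=(\hat x_{t-M_t|t},\ \hat w_{t-M_t|t},\ \hat y_{t-M_t|t},\ \dots,\ \hat w_{t-1|t},\ \hat y_{t-1|t}),\\
\tilde z_t&:=(x^{\rm prior}_{t-M_t},\ 0,\ y_{t-M_t},\ \dots,\ 0,\ y_{t-1}),\\
H_t&:=\operatorname{blkdiag}(2\eta^{M_t}P,\ 2\eta^{M_t-1}Q,\ \eta^{M_t-1}R,\ \dots,\ 2Q,\ R).
\end{aligned} \tag{4}
$$

The vector $z$ and the applied inputs generate states $\hat x_{i|t}$ through the first equation in (1). We call $z$ feasible if its outputs obey the second equation in (1), and its states, outputs, and disturbances lie in $\mathcal X$, $\mathcal Y$, and $\mathcal W$. The feasible set $\mathcal F_t$ is convex, and the MHE solution is

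$$z_t^*:=\operatorname*{argmin}_{z\in\mathcal F_t}\ \|z-\tilde z_t\|_{H_t}^2. \tag{5}$$

As in [1], the minimum is taken to be attained. The true trajectory gives a feasible point,

$$z_t^\circ:=(x_{t-M_t},\ w_{t-M_t},\ y_{t-M_t},\ \dots,\ w_{t-1},\ y_{t-1})\in\mathcal F_t .$$

**Assumption 5.** There is $\phi\in\mathcal L$ with the following property. After $K\ge1$ iterations from $z_t^0$, the optimizer returns $z_t^K\in\mathcal F_t$ with

$$\epsilon_t:=\|z_t^K-z_t^*\|\le\phi(K)\|z_t^0-z_t^*\|,\qquad \phi(K)\in(0,1). \tag{6}$$

We abbreviate $\phi(K)$ to $\phi$.

## III. Sub-Optimal MHE-Based Feedback Control

This section bounds the two errors and then closes the loop. Propositions 1–3 are proved in the Appendix.

### A. The Scheme

The vectors $z_0^0$ and $x_0^{\rm prior}$ used at $t=0$ are given. At each time $t$, the scheme performs three steps.

1. If $t\ge1$, set $x^{\rm prior}_{t-M_t}:=\hat x_{t-M_t}$ and $z_t^0:=\Sigma_{t-1}z_{t-1}^K$.
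2. Run $K$ iterations on (5), and let $\hat x_t$ be the terminal state generated by $z_t^K$.
3. Apply $u_t=\pi(\hat x_t)$.

The matrix $\Sigma_{t-1}$ pads with zeros when $t\le M$ and is the identity when $t>M$. The prior in Step 1 is the one used in the analysis of [1]; see the text after [1, (37)].

### B. The Interconnected System

Subsystems 1, 2, and 3 have states $x_t$, $\epsilon_t$, and $e_t$. Let $\xi_t:=(x_t,\epsilon_t,e_t)$. The interconnection is *ISS w.r.t. $w$* if there are $\beta^*\in\mathcal{KL}$ and $\gamma^*\in\mathcal K$ such that every closed-loop trajectory satisfies

$$\|\xi_t\|\le\beta^*(\|\xi_0\|,t)+\gamma^*(\bar w_t),\qquad t\ge0. \tag{7}$$

The conclusion in [1] allows a further nonnegative term on the right, due to a virtual disturbance $\sigma_t$ that acts while $t\le M$. Hence (7) implies that conclusion.

### C. The Sub-Optimality Error (Subsystem 2)

The gains of [1] contain a constant $L_\Phi$, which we specify first. Let $c_x:=1+M(\|C\|+L_\pi)$ and $c_e:=1+ML_\pi$. Set $D_0:=\|x_0\|+\|e_0\|+\epsilon_0$ and, for $t\ge1$,

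$$D_t:=c_x\|\mathbf x_{[t-M_t,t-1]}\|+c_e\|\mathbf e_{[t-M_t,t-1]}\|+M\|\mathbf w_{[t-M_t,t-1]}\| .$$

We call $L_\Phi\ge1$ a *drift constant* if, along all closed-loop trajectories,

$$\|z_t^*-z_{t-1}^*\|\le L_\Phi(D_t+D_{t-1}),\qquad t>M. \tag{8}$$

**Lemma 1.** *Suppose Assumptions 1–5 hold, and let $\ell:=1+\max_{t\le M}(\Lambda^{H_t}_{H_t})^{1/2}$.*

*(i) $\|z_t^*\|\le\ell D_t$ for all $t\ge0$. In particular, $\ell$ is a drift constant.*

*(ii) A number $L_\Phi\ge1$ is a drift constant if, along all closed-loop trajectories and for $t>M$,*

$$\|z_t^*-z_{t-1}^*\|\le L_\Phi\Big(\|\hat x_{t-M}-\hat x_{t-M-1}\|+\sum_{i=t-M}^{t-1}\big(\|y_i-y_{i-1}\|+\|u_i-u_{i-1}\|\big)\Big). \tag{9}$$

*Proof:* For $t\ge1$, the identities $\hat x_i=x_i+e_i$ and $y_i=Cx_i+w_i^2$ give

$$N_t:=\|\hat x_{t-M_t}\|+\sum_{i=t-M_t}^{t-1}\big(\|y_i\|+L_\pi\|\hat x_i\|\big)\le D_t .$$

By Assumption 3, the bracket in (9) is at most $N_t+N_{t-1}$. This proves (ii).

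For (i) with $t\ge1$, we have $\|\tilde z_t\|\le N_t\le D_t$. The only nonzero blocks of $\tilde z_t-z_t^\circ$ are $e_{t-M_t}$ and the $-w_i$, so $\|\tilde z_t-z_t^\circ\|\le D_t$. Optimality gives $\|z_t^*-\tilde z_t\|_{H_t}\le\|z_t^\circ-\tilde z_t\|_{H_t}$. Hence $\|z_t^*-\tilde z_t\|\le(\ell-1)D_t$, and the bound follows. For $t=0$, we have $z_0^K=x_0+e_0$, so $\|z_0^*\|\le D_0$. ∎

In [1], $L_\Phi>1$ is a constant with $\|z_t^*-z_{t-1}^*\|\le L_\Phi\|\tilde z_t-\tilde z_{t-1}\|$ for $t>M$, and it is applied in the weaker form (9). By (ii), either property makes it a drift constant. By (i), a drift constant exists whether or not the solution map is Lipschitz.

From now on, $L_\Phi$ is any drift constant. As in [1], define

$$C_1:=2\phi L_\Phi c_x,\qquad C_2:=2\phi L_\Phi c_e,\qquad C_3:=2\phi L_\Phi M .$$

**Proposition 1.** *Suppose Assumptions 1–5 hold. Then*

$$\epsilon_t\le\epsilon_{t-1}+\ell(D_{t-1}+D_t),\qquad 1\le t\le M, \tag{10}$$

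$$\epsilon_t\le\phi\epsilon_{t-1}+C_1\|\mathbf x_{[t-M-1,t-1]}\|+C_2\|\mathbf e_{[t-M-1,t-1]}\|+C_3\bar w_t,\qquad t>M. \tag{11}$$

### D. The Estimation Error (Subsystem 3)

Let $\bar H:=\max_{t\ge0}\overline\lambda(H_t)$, and define

$$h:=\sqrt{\bar H/\underline\lambda(P)},\qquad a:=\eta^{M/2},\qquad E_t:=\|e_t\|_P/\sqrt{\underline\lambda(P)} .$$

Then $\|e_t\|\le E_t\le(\Lambda_P^P)^{1/2}\|e_t\|$. Since $H_0=2P$, we also have $h\ge\sqrt2$.

**Proposition 2.** *Suppose Assumptions 1, 2, and 5 hold. Then, for $t\ge1$,*

$$E_t\le\eta^{M_t/2}E_{t-M_t}+h\epsilon_t+(M\Lambda_P^Q)^{1/2}\,\bar w_t. \tag{12}$$

### E. Stability of the Interconnection

The estimates (3), (11), and (12) lead to a single gain condition.

**Proposition 3.** *Suppose Assumptions 1–5 hold, $M\ge1$, and $L_\Phi$ is a drift constant. Suppose that $\gamma_{1,3}(s)\le\kappa s$ for some $\kappa>0$ and all $s\ge0$. If*

$$\phi+\frac{h}{1-a}\,(\kappa C_1+C_2)<1, \tag{13}$$

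*then the interconnection is ISS w.r.t. $w$.*

In our notation, the gains of [1] are

$$\gamma_{2,1}(s):=\frac{C_1s}{1-\phi},\qquad\gamma_{2,3}(s):=\frac{C_2s}{1-\phi},\qquad\gamma_{3,1}(s):=\sqrt2\,hC_1s,\qquad\gamma_{3,2}(s):=C_\epsilon s,$$

where

$$C_\epsilon:=\sqrt2\,h\phi+\frac{\sqrt2\,h+2h^2C_2}{1-\sqrt6\,a}. \tag{14}$$

The number $\sqrt6\,a$ is written $\sqrt{\rho^M}$ in [1]. These gains presuppose $6\eta^M<1$. Indeed, $C_\epsilon$ is undefined when $6\eta^M=1$. It is negative when $6\eta^M>1$, because $2h^2C_2\ge4\sqrt2\,h\phi$ and $\sqrt6\,a-1<2$, and then (17) below has no meaning.

**Theorem 1** ([1, Theorem 1]). *Suppose Assumptions 1–5 hold and $6\eta^M<1$. Let $L_\Phi$ be a drift constant, for example the constant of [1]. Let $K$ satisfy, for all $s>0$,*

$$\gamma_{1,3}\circ\gamma_{3,1}(s)<s, \tag{15}$$

$$\gamma_{2,3}\circ\gamma_{3,2}(s)<s, \tag{16}$$

$$\gamma_{1,3}\circ\gamma_{3,2}\circ\gamma_{2,1}(s)<s. \tag{17}$$

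*Then the interconnection is ISS w.r.t. $w$, and hence w.r.t. $(w,\sigma)$.*

*Proof:* By (17), $\gamma_{1,3}(s)\le\kappa s$ with $\kappa:=(1-\phi)/(C_1C_\epsilon)$. Put

$$q:=\frac h{1-a},\qquad g:=\frac{C_\epsilon}q,\qquad b:=\frac{qC_2}{1-\phi}.$$

Then (16) reads $bg<1$. The left side of (13) equals $\phi+(1-\phi)(1/g+b)$. By Proposition 3, it suffices to show that $g(1-b)>1$.

Since $0<1-\sqrt6\,a\le(1-a)^2\le1-a$, (14) gives $C_\epsilon\ge\sqrt2\,q+2q^2C_2$. That is,

$$g\ge\sqrt2+2(1-\phi)b .$$

From $q\ge\sqrt2$ and $C_2\ge2\phi$ we get $b\ge2\sqrt2\,\phi$, so $1>bg\ge4\phi$. Thus $2(1-\phi)>\sqrt2$, and $g\ge\sqrt2(1+b)$. It follows that $b<1/2$, since otherwise $bg\ge3\sqrt2/4>1$. Therefore

$$g(1-b)\ge\sqrt2\,(1-b^2)>3\sqrt2/4>1. \qquad ∎$$

**Remark 1.** Condition (15) was not used. Condition (13) can be written as

$$\phi(K)\Big(1+\frac{2L_\Phi h(\kappa c_x+c_e)}{1-\eta^{M/2}}\Big)<1. \tag{18}$$

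The drift constant $\ell$ does not depend on $K$. So if $\gamma_{1,3}$ is linearly bounded, then for every $M\ge1$ all sufficiently large $K$ give ISS. The linear bound is no extra restriction relative to Theorem 1, since (17) forces it.

## IV. The MHE-MPC Case Study Revisited

The example in [1] has $M=5$ and $\eta=0.8$, so $6\eta^M\approx1.97$. It therefore lies outside the range of Theorem 1, but Proposition 3 has no such horizon restriction.

The reported values are $\|C\|=\sqrt{0.99}$, $L_\pi=2.65$, $L_\Phi=5.32$, $\kappa=28.8$, and $\phi(K)=0.98^K$. With these values, (18) holds whenever

$$0.98^K(1+14133\,h)<1 .$$

The choice $K=652$ made in [1] passes this test if $h\le37$. This is a conditional check only, because $P$ is not reported there and the two Lipschitz constants were estimated by sampling.

## V. Conclusion

The stability theorem of [1] follows from a projection inequality, the warm-start bound, and a scalar contraction. Under Assumptions 1–5 and a linear bound on $\gamma_{1,3}$, the same argument gives ISS w.r.t. the physical disturbance alone, for any horizon and any iteration number satisfying (18). Convexity of the feasible set is essential to our proof of Proposition 2, so the argument does not cover nonlinear plants.

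## VI. Appendix

**Proof of Proposition 1:** For $t\ge1$, the warm start, (6), and $\|\Sigma_{t-1}\|\le1$ give

$$\epsilon_t\le\phi\,\|\Sigma_{t-1}z_{t-1}^K-z_t^*\|\le\phi\epsilon_{t-1}+\phi\,\|\Sigma_{t-1}z_{t-1}^*-z_t^*\| .$$

For $t\le M$, the last norm is at most $\ell(D_{t-1}+D_t)$ by Lemma 1(i), which gives (10). For $t>M$, we have $\Sigma_{t-1}=I$, and (8) gives (11). ∎

**Proof of Proposition 2:** Let

$$G:=\operatorname{blkdiag}(\eta^{M_t}P,\ \eta^{M_t-1}Q,\ \eta^{M_t-1}R,\ \dots,\ Q,\ R),$$

and let $S\succeq0$ be $G$ with its $R$-blocks replaced by zero. Then $H_t=G+S$. Put

$$d:=z_t^*-z_t^\circ,\qquad v:=\tilde z_t-z_t^\circ=(e_{t-M_t},\,-w_{t-M_t},\,0,\,\dots,\,-w_{t-1},\,0).$$

The output blocks of $v$ vanish, so $Gv=Sv$.

The segment from $z_t^*$ to $z_t^\circ$ is feasible. The derivative of the cost at $z_t^*$ along this segment is therefore nonnegative, which means $d^\top H_t(d-v)\le0$. Hence

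$$\|d\|_G^2+d^\top Sd\ \le\ 2d^\top Sv\ \le\ d^\top Sd+\|v\|_G^2 ,$$

and so $\|d\|_G\le\|v\|_G$.

Both $z_t^K$ and $z_t^\circ$ describe trajectories of (1) with the same inputs. Applying (2) to their difference $M_t$ times, and using $G\preceq H_t\preceq\bar HI$, gives

$$\|e_t\|_P\le\|z_t^K-z_t^\circ\|_G\le\sqrt{\bar H}\,\epsilon_t+\|d\|_G\le\sqrt{\bar H}\,\epsilon_t+\|v\|_G .$$

Finally, $\|v\|_G^2\le\eta^{M_t}\|e_{t-M_t}\|_P^2+M\overline\lambda(Q)\bar w_t^2$. Dividing by $\sqrt{\underline\lambda(P)}$ yields (12). ∎

**Proof of Proposition 3:** By (13) and continuity, we can choose $\theta\in(a,1)$ so close to $1$ that the weights $p_e:=h/(\theta-a)$ and $p_x:=\kappa p_e/\theta$ satisfy

$$\phi+C_1p_x+C_2p_e\le\theta .$$

By construction, $a+h/p_e=\theta$ and $\kappa p_e/p_x=\theta$. Define

$$V_t:=\max\{\|x_t\|/p_x,\ \epsilon_t,\ E_t/p_e\},$$

which is equivalent to $\|\xi_t\|$ up to constant factors. The estimates (3), (11), and (12) bound the three entries in turn. Together they give, whenever $\tau\ge0$ and $t>\tau+M$,

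$$V_t\le\theta\max_{\tau\le j\le t}V_j+\beta(V_\tau,t-\tau)+\gamma(\bar w_t). \tag{19}$$

Here $\beta(s,j):=\beta_1(p_xs,j)/p_x$ and $\gamma(s):=\gamma_1^w(s)/p_x+C_3s+(M\Lambda_P^Q)^{1/2}s/p_e$.

*Boundedness.* Consider a trajectory and a time $t$ with

$$V_0\le r,\qquad\bar w_t\le r. \tag{20}$$

Then (20) also holds at all earlier times. Let $\mu(r):=r+\beta(r,0)+\gamma(r)$.

For $1\le j\le\min(t,M)$, bound $\epsilon_j$ by (10), then $E_j$ by (12), and then $\|x_j\|$ by (3) with $\tau=0$. This gives $V_j\le c_0(\max_{i<j}V_i+\mu(r))$ for a constant $c_0$. After at most $M$ steps, we obtain $V_j\le c\,\mu(r)$ for $0\le j\le\min(t,M)$. The constant $c$ is independent of the trajectory and of $r$, and we may take $c\ge1/(1-\theta)$.

For $M<j\le t$, (19) with $\tau=0$ gives $V_j\le\theta\max_{i\le t}V_i+\mu(r)$. Whichever of the two ranges contains the maximum, we conclude that

$$\max_{j\le t}V_j\le c\,\mu(r). \tag{21}$$

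*Decay.* Let $\bar\gamma:=\gamma/(1-\theta)$. Let $\omega(r,\tau)$ be the supremum of $\max\{0,V_t-\bar\gamma(\bar w_t)\}$ over all trajectories and times $t\ge\tau$ that satisfy (20), with $\sup\emptyset:=0$. The function $\omega$ is nondecreasing in $r$ and nonincreasing in $\tau$. By (21), it is at most $c\,\mu(r)$.

Take $\tau>M$ and $t\ge2\tau$ satisfying (20). In (19), we have $V_j\le\omega(r,\tau)+\bar\gamma(\bar w_t)$ for $\tau\le j\le t$, and $V_\tau\le c\,\mu(r)$. Since $\theta\bar\gamma+\gamma=\bar\gamma$, it follows that

$$\omega(r,2\tau)\le\theta\,\omega(r,\tau)+\beta(c\,\mu(r),\tau).$$

Letting $\tau\to\infty$ shows that $\omega(r,\tau)\to0$ for each $r$.

Now define

$$\bar\beta(r,\tau):=2^{-\tau}r+\int_1^2\omega(\nu r,\tau)\,d\nu\ \ge\ \omega(r,\tau).$$

For $r>0$, the integral equals $r^{-1}\int_r^{2r}\omega(\nu,\tau)\,d\nu$, so it is continuous in $r$. It is also at most $\omega(2r,\tau)\le c\,\mu(2r)$, so it tends to $0$ as $r\to0$ and as $\tau\to\infty$. With the monotonicity of $\omega$, this gives $\bar\beta\in\mathcal{KL}$.

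Taking $r=\max\{V_0,\bar w_t\}$ and $\tau=t$ in the definition of $\omega$ yields

$$V_t\le\bar\beta(V_0,t)+\bar\beta(\bar w_t,0)+\bar\gamma(\bar w_t),\qquad t\ge0,$$

which proves (7). ∎

## References

[1] Y. Yang, C. Manzie, and Y. Pu, "Sub-optimal moving horizon estimation in feedback control of linear constrained systems," arXiv:2304.06216, 2023.

[2] C. V. Rao, J. B. Rawlings, and J. H. Lee, "Constrained linear state estimation—a moving horizon approach," *Automatica*, vol. 37, 2001.

[3] J. D. Schiller, S. Muntwiler, J. Köhler, M. N. Zeilinger, and M. A. Müller, "A Lyapunov function for robust stability of moving horizon estimation," arXiv:2202.12744, 2022.

[4] J. D. Schiller and M. A. Müller, "Suboptimal nonlinear moving horizon estimation," arXiv:2108.13750, 2021.

[5] M. Gharbi, B. Gharesifard, and C. Ebenbauer, "Anytime proximity moving horizon estimation: Stability and regret," arXiv:2006.14303, 2020.

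[6] A. Alessandri, "Robust moving-horizon estimation for nonlinear systems: From perfect to imperfect optimization," arXiv:2501.03894, 2025.

[7] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, "An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization," *IEEE Trans. Autom. Control*, vol. 67, no. 5, pp. 2618–2625, 2022.

[8] A. Zanelli, Q. Tran-Dinh, and M. Diehl, "A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control," *Automatica*, vol. 134, 109901, 2021.

[9] J. D. Schiller, P. Buschermöhle, and M. A. Müller, "A unified framework for the theoretical analysis of output-feedback MPC," arXiv:2612.19720, 2026.

[10] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control Optim.*, vol. 17, no. 3, pp. 321–338, 1979.

[11] S. Dashkovskiy, B. S. Rüffer, and F. R. Wirth, "An ISS small-gain theorem for general networks," arXiv:math/0506434, 2005.

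[12] S. Dashkovskiy, M. Kosmykov, and F. Wirth, "A small gain condition for interconnections of ISS systems with mixed ISS characterizations," arXiv:1006.2360, 2010.

[13] Z.-P. Jiang, A. R. Teel, and L. Praly, "Small-gain theorem for ISS systems and applications," *Math. Control Signals Systems*, vol. 7, pp. 95–120, 1994.
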